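# What is a second conjugate gradient direction worth? Optimal constant parameters and false limits of a gradient-CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise-reduction algorithm of Huang and Liu takes two gradient steps per iteration and gives each step its own conjugate gradient direction. We ask what the second direction contributes. For constant steps and constant nonnegative memory coefficients on consistent affine problems, we determine the optimal worst-case rate for every condition number $\kappa$. The optimal tuning is unique up to symmetry, switches one memory off, and has rate $1-(2+\sqrt2+o(1))/\sqrt\kappa$. If the coefficients may range over $(-1,1)$, the best constant is $\sqrt{8+4\sqrt2}$, still below the constant $4$ of two heavy-ball steps. For any number of directions with constant steps and coefficients in $[0,1)$, and for large $\kappa$, convergence forces all normalized effective steps except one to be bounded independently of $\kappa$. Finally, for the original adaptive step with constant relaxation $\rho\in(0,4)$ and constant coefficients $a,b\in[0,1)$, we show that $\rho=2(2-a-b)$ is the threshold above which the iterates can converge in norm to a non-solution.

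**KEYWORDS** split feasibility problem, conjugate gradient direction, interleaved momentum, optimal convergence rate, adaptive step size

## 1 Introduction

A signal $\omega$ is often observed as $g=\mathcal A\omega+\varepsilon$, where $\mathcal A$ is linear and $\varepsilon$ is noise. Its recovery can be posed as a split feasibility problem (SFP) [1]:

$$\text{find }\omega\in C\text{ such that }\mathcal A\omega\in Q.$$

Here $C$ and $Q$ are closed convex subsets of real Hilbert spaces and $\mathcal A$ is bounded. We assume that the solution set $\Omega$ is nonempty.

In 2002, Byrne [2] proposed the CQ algorithm for this problem. In 2004, Yang [3] treated $C=\{c\le0\}$ and $Q=\{q\le 0\}$, with $c,q$ continuous and convex, by means of the half-spaces

$$C_i=\{\omega:c(\omega_i)+\langle\xi_i,\omega-\omega_i\rangle\le0\},\qquad Q_i=\{x:q(\mathcal A\omega_i)+\langle\vartheta_i,x-\mathcal A\omega_i\rangle\le0\},$$

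where $\xi_i\in\partial c(\omega_i)$ and $\vartheta_i\in\partial q(\mathcal A\omega_i)$. López et al. [4] introduced a step size that does not require $\|\mathcal A\|$, and Kesornprom et al. [5] took two such steps before each projection. In 2022, Huang and Liu [6] attached to each of the two steps a direction of the kind used in [7]. With

$$f_i(\omega)=\tfrac12\|(I-P_{C_i})\omega\|^2+\tfrac12\|(I-P_{Q_i})\mathcal A\omega\|^2,$$

their algorithm is

$$\begin{aligned}d_{i+1}&=a_id_i-\tau_i\nabla f_i(\omega_i),&y_i&=\omega_i+d_{i+1},\\ \hat d_{i+1}&=b_i\hat d_i-\varphi_i\nabla f_i(y_i),&\omega_{i+1}&=P_{C_i}(y_i+\hat d_{i+1}),\end{aligned}\tag{1}$$

$$\tau_i=\frac{\rho_if_i(\omega_i)}{\|\nabla f_i(\omega_i)\|^2+\theta_i},\qquad\varphi_i=\frac{\rho_if_i(y_i)}{\|\nabla f_i(y_i)\|^2+\theta_i}.\tag{2}$$

Their convergence theorem assumes $a_i,b_i\to0$, so both memories eventually disappear. This leaves a natural question: **if the memories are kept, do the two directions help each other?**

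Each direction in Eq. 1 sees only every second gradient. Without the projection, the sequence $\omega_0,y_0,\omega_1,y_1,\dots$ therefore obeys a recursion of the form

$$x_{k+1}=x_k-t_k\nabla f(x_k)+\beta_k(x_{k-1}-x_{k-2}),$$

in which the momentum arrives one step late.

The closest earlier results concern other recursions. Polyak [8] found the optimal parameters for a single direction on quadratics; two of his steps have rate $1-(4+o(1))/\sqrt\kappa$. Goujaud et al. [9] treated cyclic step sizes that share one direction. Aggregated momentum [10] keeps several directions but feeds every gradient to all of them. One direction per worker is used in asynchronous training [11]. Gürbüzbalaban et al. [12] recently proved that a delay in the *gradient* destroys heavy-ball acceleration. In Eq. 1 all gradients are current, and we know of no earlier determination of its optimal rate.

In this article, we show that the directions compete. For constant parameters on affine problems, Theorem 3.2 gives the exact optimum over nonnegative coefficients, and Theorem 3.3 gives the asymptotic optimum over coefficients in $(-1,1)$. Theorem 3.5 shows that, among any number of directions with coefficients in $[0,1)$, only one can carry a long step as $\kappa\to\infty$. Theorem 3.6 treats the adaptive steps of Eq. 2 on general SFPs, where the two directions can cancel permanently at a non-solution.

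Section 2 collects lemmas, Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

**Lemma 2.1** (Schur–Cohn criterion [13]). *If the zeros of the real cubic $Z^3-E_1Z^2+E_2Z-E_3$ lie in $|Z|\le1$, then $|E_3|\le1$ and the numbers*

$$J_1=1-E_1+E_2-E_3,\quad J_2=1+E_1+E_2+E_3,\quad J_3=1-E_2+E_1E_3-E_3^2$$

*are nonnegative. The converse holds when $|E_3|<1$.*

**Lemma 2.2** (Markov's inequality [14]). *A real polynomial $P$ of degree at most $m$ satisfies $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$.*

**Definition 1.** Let $0<\mu<L$ and $\kappa=L/\mu$. For steps $\tau_1,\dots,\tau_m>0$ and real coefficients $a_1,\dots,a_m$, put

$$p_\lambda(z)=z\prod_{j=1}^m(z-a_j)-\prod_{j=1}^m\big((1-\tau_j\lambda)z-a_j\big),$$

$$R=\max\{|z|:p_\lambda(z)=0,\ \mu\le\lambda\le L\}.$$

When $a_j<1$, we call $s_j=\tau_j/(1-a_j)$ the $j$th *effective step*. For $m=2$ we write $(a,\tau,b,\varphi)$ for $(a_1,\tau_1,a_2,\tau_2)$.

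The polynomial $p_\lambda$ does not depend on the order of the pairs $(a_j,\tau_j)$. It factors as

$$p_\lambda(z)=z\big(1-F(1/z)\big)\prod_j(z-a_j),\qquad F(\zeta)=\zeta\prod_jF_j(\zeta),\quad F_j(\zeta)=1-\frac{\tau_j\lambda}{1-a_j\zeta}.\tag{3}$$

**Lemma 2.3.** *Let $m=2$ and $0<r\le1$. Put $\alpha=a/r$, $\beta=b/r$, $u=\tau\lambda$ and $v=\varphi\lambda$. If the zeros of $p_\lambda$ lie in $|z|\le r$, then $|\alpha\beta|\le r$ and*

$$(1-\alpha-u)(1-\beta-v)\le r(1-\alpha)(1-\beta),\tag{4}$$

$$(1+\alpha-u)(1+\beta-v)\ge-r(1+\alpha)(1+\beta),\tag{5}$$

$$\big(\alpha(1-v)-r\big)\big(\beta(1-u)-r\big)\ge\alpha\beta(\alpha-r)(\beta-r).\tag{6}$$

*If moreover $\alpha>r$, $\beta\ge0$ and $v>0$, then*

$$v\ge(1-r/\alpha)(1-\alpha\beta).\tag{7}$$

*Conversely, Eqs. 4–6 and $|\alpha\beta|<r$ imply that the zeros lie in $|z|\le r$.*

*Proof.* The cubic $r^{-3}p_\lambda(rZ)$ has

$$E_1=\alpha+\beta+\frac{(1-u)(1-v)}r,\quad E_2=\alpha\beta+\frac{\alpha(1-v)+\beta(1-u)}r,\quad E_3=\frac{\alpha\beta}r.$$

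Eqs. 4–6 are the conditions $J_1,J_2,J_3\ge0$, so only Eq. 7 needs proof.

Here $0\le E_3\le1$ and $J_3+E_3J_1=(1-E_3)(1+2E_3-E_2)$. Hence $E_2\le1+2E_3$; when $E_3=1$, this is the trivial bound $E_2\le3$. Denote the two factors on the left of Eq. 6 by $B_1,B_2$. The last inequality reads

$$B_1+B_2+r+r\alpha\beta-2\alpha\beta\le0.$$

Write $B_1=(\alpha-r)w$. Then $w<1$, and Eq. 7 is equivalent to $w\le\alpha\beta$. Suppose that $w>\alpha\beta$. Eq. 6 gives $wB_2\ge\alpha\beta(\beta-r)$. Multiplying the preceding display by $w$, we obtain

$$0\ge(\alpha-r)w^2+\alpha\beta(\beta-r)+w(r+r\alpha\beta-2\alpha\beta)=\alpha(w-\beta)^2+r(1-w)(w-\alpha\beta)>0,$$

a contradiction. ∎

## 3 Algorithm and convergence

In Sections 3.1 and 3.2 the problem is *affine*: the spaces are finite-dimensional, $Q=\{g\}$, and $C$ is an affine subspace containing a solution $\omega^\star$. We use exact projections and put

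$$f(\omega)=\tfrac12\|(I-P_C)\omega\|^2+\tfrac12\|\mathcal A\omega-g\|^2.$$

Then $\nabla f(\omega)=G(\omega-\omega^\star)$ with $G$ symmetric, and we assume that the spectrum of $G$ lies in $[\mu,L]$.

**Algorithm 1.** *Given $\omega_i,d_i^1,\dots,d_i^m$, set $x^0=\omega_i$ and compute*

$$d_{i+1}^j=a_jd_i^j-\tau_j\nabla f(x^{j-1}),\quad x^j=x^{j-1}+d_{i+1}^j\quad(j=1,\dots,m),\qquad\omega_{i+1}=P_Cx^m.$$

For $m=2$ this is Eq. 1 with constant parameters. Its *rate* is the spectral radius of the linear map that updates $(\omega_i-\omega^\star,d_i^1,\dots,d_i^m)$.

**Proposition 3.1.** *When $C$ is the whole space, the worst-case rate is $R$. For $m=2$ and any affine $C$, the rate is at most $\max\{R,|a|,|b|\}$.*

*Proof.* Translate so that $\omega^\star=0$. Without the projection, the iteration splits along the eigenvectors of $G$. For an eigenvalue $\lambda$ of $G$, the eigenvector equations of the iteration are

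$$(z-a_j)d^j=-\tau_j\lambda x^{j-1},\qquad x^j=x^{j-1}+zd^j,\qquad zx^0=x^m.$$

Thus every zero of $p_\lambda$ outside $\{a_j\}$ is an eigenvalue. For generic parameters there are $m+1$ distinct such zeros. By continuity, $p_\lambda$ is always the characteristic polynomial.

Now let $m=2$, let $C$ be any subspace, and let $z\notin\{0,a,b\}$ be an eigenvalue. The first component $x$ of its eigenvector is nonzero, lies in the complexification of $C$, and satisfies

$$zx=P_C\Big(I-\frac{\varphi z}{z-b}G\Big)\Big(I-\frac{\tau z}{z-a}G\Big)x.$$

Taking the inner product with $x$ shows that $z$ is a zero of a convex combination of the $p_\lambda$. These cubics have the same constant term, and $J_1,J_2,J_3$ are affine when $E_3$ is fixed. Lemma 2.1 therefore gives $|z|\le r$ for every $r>R$. ∎

The tunings constructed below have $|a|,|b|<R$. They are thus optimal, in the stated senses, for the whole affine class.

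### 3.1 Optimal constant parameters

For $0<r<1$, let $X=(\sqrt{1+r}+\sqrt r)^2$. This number is chosen so that

$$\max_V\,(XV-1)(1-V)=r,\quad\text{attained at }h=\frac{X+1}{2X}\in(1/X,1).\tag{8}$$

Define $\alpha_*\in(r,1)$ and $K(r)$ by

$$X(1+\alpha_*)(1-r/\alpha_*)=(1-\alpha_*)^2,\qquad K(r)=\frac{X(1+\alpha_*)(1-r)}{(1-\alpha_*)^3}.\tag{9}$$

The root $\alpha_*$ exists and is unique, since on $[r,1]$ the left side increases from zero and the right side decreases to zero.

**Theorem 3.2.** *The function $K$ is an increasing bijection from $(0,1)$ onto $(1,\infty)$. For $m=2$, the minimum of $R$ over $\tau,\varphi>0$ and $a,b\ge0$ is $r=K^{-1}(\kappa)$. Up to exchanging $(a,\tau)$ with $(b,\varphi)$, the only minimizer is*

$$b=0,\qquad a=r\alpha_*,\qquad\tau=\frac{(1-\alpha_*)^2}\mu,\qquad\varphi=\frac{1-r/\alpha_*}\mu.\tag{10}$$

*As $\kappa\to\infty$, we have $1-r\sim(2+\sqrt2)/\sqrt\kappa$.*

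*Proof.* Fix $r\in(0,1)$. We first show that $R\le r$ implies $\kappa\le K(r)$, with equality only for Eq. 10 and its exchange.

*Step 1: an auxiliary problem.* Let $\chi\ge1$, $0\le\alpha<1$ and $\mathcal I=[V_0,V_1]\subset(0,\infty)$. Call $(\chi,\alpha,\mathcal I)$ *admissible* if

$$(1-\chi V)(1-V)\le r\ \text{ on }\mathcal I,\qquad\alpha(1-V_0)\le r,\qquad\alpha\ge\frac{\chi-X}{\chi+X}.\tag{11}$$

We maximize $V_1/V_0$. The first condition says that $\mathcal I\subset[v_-,v_+]$, where $v_\pm(\chi)$ are the roots of the corresponding equation. They satisfy $0<v_-<1/\chi\le1<v_+$, and both decrease strictly with $\chi$. Their ratio $v_+/v_-$ increases strictly, because

$$\frac{(v_++v_-)^2}{v_+v_-}=\frac{(1+\chi)^2}{\chi(1-r)}.\tag{12}$$

On $[X,\infty)$, the function $\frac{\chi-X}{\chi+X}(1-v_-(\chi))$ increases strictly from $0$ to $1$. Let $\chi_*$ be the point where it equals $r$, and put $\alpha'=\frac{\chi_*-X}{\chi_*+X}$. At $\chi_*$ we have

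$$1-v_-=r/\alpha',\qquad1-\chi_*v_-=\alpha',\qquad\chi_*=X\frac{1+\alpha'}{1-\alpha'}.$$

Hence $\alpha'=\alpha_*$, and $v_+/v_-=(1-r)/(\chi_*v_-^2)=K(r)$.

If $\chi<\chi_*$, then $V_1/V_0<K(r)$ by Eq. 12. If $\chi>\chi_*$, then $\alpha>\alpha_*$, so $V_0>1-r/\alpha_*=v_-(\chi_*)$, while $V_1<v_+(\chi_*)$. The maximum of $V_1/V_0$ is therefore $K(r)$. It is attained only at $\chi=\chi_*$ and $\mathcal I=[v_-,v_+]$, where Eq. 11 forces $\alpha=\alpha_*$. Comparison with $\chi=1$ also gives

$$K(r)>\frac{1+\sqrt r}{1-\sqrt r}>\frac1{1-r}.$$

*Step 2: large coefficients.* Assume $R\le r$ and use the notation of Lemma 2.3. Suppose that $\alpha\ge1$; the case $\beta\ge1$ is symmetric. Then $\beta\le r/\alpha<1$, and Eq. 4 gives $\varphi L\le1-\beta$. Eq. 7 gives

$$\varphi\mu\ge(1-r)(1-\beta)+(\alpha-1)(r/\alpha-\beta)\ge(1-r)(1-\beta).$$

So $\kappa\le1/(1-r)<K(r)$.

*Step 3: reduction to Step 1.* Let $\alpha,\beta<1$. After an exchange if necessary,

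$$\chi:=\frac{\tau(1-\beta)}{\varphi(1-\alpha)}\ge1.$$

As $\lambda$ runs over $[\mu,L]$, the variable $V=\varphi\lambda/(1-\beta)$ runs over an interval $\mathcal I$ with $V_1/V_0=\kappa$. Eq. 4 is the first condition of Eq. 11. The second condition is trivial if $\alpha\le r$, and otherwise follows from Eq. 7 and $1-\alpha\beta\ge1-\beta$. Eq. 5 becomes

$$(YV-1)(1-\gamma V)\le r\ \text{ on }\mathcal I,\qquad Y=\chi\frac{1-\alpha}{1+\alpha},\quad\gamma=\frac{1-\beta}{1+\beta}\le1.\tag{13}$$

Suppose that $Y>X$. By Eq. 8, the inequality in Eq. 13 fails at $V=h$, so $\mathcal I$ lies on one side of $h$.

- If $V_0>h$, then $(X,0,\mathcal I)$ is admissible. Indeed, $(1-XV)(1-V)$ is nonpositive for $h<V\le1$, and is at most $(1-\chi V)(1-V)$ for $V>1$.
- If $V_1<h$, then $YV_1-1<r/(1-h)=Xh-1$. Hence $\mathcal I'=(Y/X)\mathcal I\subset(0,h)$. The triple $(\chi X/Y,\alpha,\mathcal I')$ is admissible: the factor $1-\chi V$ is unchanged, the factor $1-V$ decreases and stays positive, and the third condition holds with equality.

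Neither triple is the maximizer of Step 1, which has $\alpha>0$ and $1\in\mathcal I$. Thus $\kappa<K(r)$.

If $Y\le X$, then $(\chi,\alpha,\mathcal I)$ itself is admissible, so $\kappa\le K(r)$. In the case of equality it is the maximizer, so $Y=X$ and $h\in\mathcal I$. Eq. 13 at $V=h$ then forces $\gamma=1$, that is, $b=0$. The relations $V_0=1-r/\alpha_*$ and $\chi V_0=1-\alpha_*$ give Eq. 10.

*Step 4: attainment and asymptotics.* Take Eq. 10 with $\kappa=K(r)$. Eqs. 4 and 6 reduce to the first two conditions of Eq. 11, and Eq. 5 follows from Eq. 8. Hence $R\le r$. Since $p_\mu(r)=0$, we have $R=r$.

For $r'>r$ these parameters satisfy $R\le r'$ and are not extremal for $r'$. Thus $K(r)<K(r')$. The function $K$ is continuous by Eq. 9.

Eq. 9 gives $1-r/\alpha_*\le1-\alpha_*$, so $\alpha_*^2\le r$ and $K(r)\to1$ as $r\to0$. As $r\to1$, it gives $\alpha_*-r=O((1-\alpha_*)^2)$. Hence $1-\alpha_*\sim1-r$ and

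$$K(r)\sim\frac{2(1+\sqrt2)^2}{(1-r)^2}=\frac{(2+\sqrt2)^2}{(1-r)^2}.$$

All assertions follow. ∎

A second memory does become useful when its coefficient is slightly negative.

**Theorem 3.3.** *For $m=2$, let $\tilde r(\kappa)$ be the infimum of $R$ over $\tau,\varphi>0$ and $a,b\in(-1,1)$. Then*

$$\lim_{\kappa\to\infty}\kappa\,(1-\tilde r(\kappa))^2=8+4\sqrt2.$$

*This limit is attained by a family of tunings with $b\to-1/(7+4\sqrt2)$.*

*Proof. Construction.* For $r$ near $1$, let $t$ be the positive zero of

$$rXt^2-(1+r)(X-1)t-4.$$

At $t=2$ this polynomial equals $-2(1-r)(X+1)$, and its derivative is $2(X+1)+o(1)$. So $t>2$ and $t-2\sim1-r$. Choose

$$\alpha=\frac1{t-1},\qquad\beta=-\frac1{Xt+1},\qquad\frac\varphi\tau=-\frac\beta\alpha,\qquad a=r\alpha,\quad b=r\beta.$$

Then $-1<E_3<0$ and $E_2$ does not depend on $\lambda$. The equation for $t$ says exactly that $E_2=1+2E_3$. Consequently $J_3=-E_3J_1$, and Eq. 6 follows from Eq. 4. Also $u/(1+\alpha)=Xv/(1+\beta)$, so Eq. 5 holds for all $\lambda$ by Eq. 8.

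With $V=v/(1-\beta)$, Eq. 4 reads $(1-\chi V)(1-V)\le r$, where $\chi=(Xt+2)/(t-2)$. After scaling the steps, we obtain $R=r$ with $\kappa=v_+/v_-$. By Eq. 12,

$$\kappa\sim\frac{\chi}{1-r}\sim\frac{8+4\sqrt2}{(1-r)^2}.$$

By continuity, every large $\kappa$ occurs.

*Optimality.* Normalize $L=1$. Consider tunings with $R<1$, $\kappa\to\infty$ and $\kappa(1-R)^2\to\Gamma\in(6+4\sqrt2,\infty]$. By Theorem 3.2 and symmetry, we may assume $b<0$.

The zeros of $p_\lambda$ sum to $a+b+(1-\tau\lambda)(1-\varphi\lambda)$. The last product is therefore bounded on $[1/2,1]$, and so $\tau$ and $\varphi$ are bounded. Pass to a subsequence along which all parameters converge. The zeros $z_k$ of $p_\mu$ approach $1,a,b$, and

$$\prod_k|1-z_k|=p_\mu(1)\le\mu\big(\tau(1-b)+\varphi(1-a)\big).$$

If $\lim a<1$, this gives $1-R=O(\mu)$, which is excluded. So $a\to1$, and the same inequality gives $\Gamma\le\lim\tau$.

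Now let the letters denote the limits. The zeros of $p_\lambda$ lie in $|z|\le1$ for $0\le\lambda\le1$. If $\varphi=0$, then $p_1=(z-b)((z-1)^2+\tau z)$, which forces $\tau\le4$. Hence $\varphi>0$. Eqs. 4 and 6 with $r=\alpha=\lambda=1$ give $\varphi\le1-b$ and $|b|(\tau-1)\le1$. Thus

$$1\le\gamma:=\frac{1-b}{1+b}\le\frac\tau{\tau-2}.$$

Eq. 5 reads $(\tau\lambda/2-1)(1-\varphi\lambda/(1+b))\le1$. At $\lambda=(2-\sqrt2)/\gamma$ the second factor is at least $\sqrt2-1$, so $\tau\le(6+4\sqrt2)\gamma$. Combining the two bounds gives $\Gamma\le\tau\le8+4\sqrt2$. ∎

### 3.2 Only one direction can carry a long step

A single direction accelerates by making its effective step of order $\sqrt\kappa/L$. Two directions cannot both do so.

**Proposition 3.4.** *(i) If $m=2$, $a,b<1$ and $R<1$, then $1/s_1+1/s_2>L$. In particular, $\min\{s_1,s_2\}<2/L$.*

*(ii) If $m$ is even and all pairs $(a_j,\tau_j)$ are equal, then $R\ge\big(\frac{\kappa-1}{\kappa+1}\big)^m$, the rate of $m$ gradient steps with the best constant step size.*

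*Proof.* Part (i) is the inequality $p_L(1)>0$. For (ii), let $(a,\tau)$ be the common pair and let $R<r<1$. The product of the zeros gives $|a|^m\le r^{m+1}$, so $|a|<r$. With $s=\tau r/(r-a)$, the inequality $p_\lambda(r)>0$ becomes $(1-s\lambda)^m<r$. At $\lambda=\mu$ or $\lambda=L$ we have $|1-s\lambda|\ge\frac{\kappa-1}{\kappa+1}$. ∎

For general $m$, real zeros do not suffice: three equal long steps satisfy $p_\lambda(1)>0$. We use instead a phase argument in the spirit of the Nyquist criterion.

**Theorem 3.5.** *There is an absolute constant $\nu$ with the following property. Let $m\ge2$, $a_j\in[0,1)$, $\kappa>m^\nu$ and $R<1$. Order the effective steps so that $s_1\ge\dots\ge s_m$. Then*

$$s_2+\dots+s_m\le\frac{m^\nu}L\qquad\text{and}\qquad1-R\le(m+1)\Big(\mu s_1+\frac{m^\nu}\kappa\Big).$$

*In particular, if $m$ is fixed and $s_1/s_2$ is bounded, then $1-R=O(1/\kappa)$.*

*Proof.* Normalize $L=1$, and take $\nu\geq4$, so that $\kappa\ge4m^2$.

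*Step 1: the ordinary steps are bounded.* Put $P(\lambda)=\prod_j(1-\tau_j\lambda)$. The zeros of $p_\lambda$ sum to $P(\lambda)+\sum_ja_j$, so $|P|\le2m+1$ on $[\mu,1]$. With $M=\max_{[0,1]}|P|$, Lemma 2.2 gives $M\le2m+1+2m^2\mu M$. Hence $M\le4m+2$ and

$$\sum_j\tau_j=|P'(0)|\le10m^3.$$

*Step 2: a point of small modulus and large phase.* Fix $\lambda\in[\mu,1]$ such that $\tau_j\lambda<1$ and $u_j:=s_j\lambda\ne1$ for all $j$. Let $n$ be the number of indices with $u_j>1$. By Eq. 3, $F\ne1$ on the closed unit disc. Since $F(0)=0$, we have $F<1$ on $[0,1]$. The zeros of $F$ in $(0,1]$ are the $n$ points $(1-\tau_j\lambda)/a_j<1$ with $u_j>1$.

On the closed upper half-disc we have $\operatorname{Im}F_j\le0$. Away from the zeros of $F$, define the continuous functions

$$\psi_j=-\arg F_j\in[0,\pi],\qquad\Theta=\sum_j\psi_j-\arg\zeta,$$

so that $F=|F|e^{-\mathrm i\Theta}$. We claim that for each integer $1\le\ell\le n/2$ there is a point on the upper unit semicircle at which

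$$|F|<1\quad\text{and}\quad\sum_j\psi_j\ge2\pi\ell.\tag{14}$$

Travel along the real axis from a small positive point to $1$, making small detours above the zeros. Then $\Theta$ passes continuously from $0$ to $\pi n$. So there is a point with $\Theta=2\pi\ell$ and $0<F<1$.

Among all points of the closed half-disc with $\Theta=2\pi\ell$ and $0<F\le1$, choose one that maximizes $F$. It exists by compactness, and $F<1$ there. Suppose that it lies in the open unit disc. By the open mapping theorem, $F$ takes slightly larger real values at nearby points. Since $F(\bar\zeta)=\overline{F(\zeta)}$, these points can be taken in the closed upper half-disc, and $\Theta=2\pi\ell$ at them by continuity. This contradicts maximality and proves the claim.

*Step 3: the individual factors.* Put $\eta_j=1-\tau_j\lambda/(1+a_j)\in(0,1)$. For $|\zeta|=1$, the point $F_j$ lies on the circle with diameter $[1-u_j,\eta_j]$. Hence, on the upper unit semicircle,

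$$|F_j|\ge\eta_j\min\{1,|1-u_j|\},\qquad\psi_j\le\pi\min\{1,u_j\}.\tag{15}$$

For $u_j<1$, the second bound follows from $|1-F_j|\le u_j$. The equation of the circle is $|F_j|^2=(1-u_j+\eta_j)\operatorname{Re}F_j+(u_j-1)\eta_j$. It shows that

$$|F_j|\ge3\eta_j\quad\text{if }u_j\ge10\text{ and }\psi_j\ge\pi/2.\tag{16}$$

*Step 4: a recursive bound.* Put $\sigma_j=\min\{s_j,\kappa\}$ and $T_k=10m^4+\sum_{j\ge k}\sigma_j$. We show that

$$k\sigma_k\le1200\,T_{k+1}\qquad(2\le k\le m).\tag{17}$$

Suppose that this fails for some $k$. Set $\Lambda=10/\sigma_k$ and $\delta=1/120$, so that $\Lambda T_{k+1}<\delta k$. Then $[\Lambda,2\Lambda]\subset[\mu,1]$, and

$$\Lambda\sum_j\tau_j\le\delta,\qquad\sum_{j>k}\min\{1,s_j\Lambda\}\le\delta k.$$

Write $\log^-x=\max\{0,-\log x\}$. For every $x>0$,

$$\frac1x\int_x^{2x}\log^-|1-u|\,du\le32\min\{1,x\},$$

because the left side is at most $4x$ for $x\le1/4$, and at most $2/x$ for all $x$. By averaging, some $\lambda\in[\Lambda,2\Lambda]$ satisfies

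$$\sum_{j>k}\log^-|1-u_j|\le32\delta k.$$

For this $\lambda$, we have $u_j\ge10$ for $j\le k$, no $u_j$ equals $1$, and $\prod_j\eta_j\ge1-2\delta$.

Take the point of Eq. 14 with $\ell=\lfloor k/2\rfloor\ge k/3$. By Eq. 15,

$$\sum_{j\le k}\psi_j\ge2\pi k(\tfrac13-\delta).$$

If $N$ of these $k$ phases are at least $\pi/2$, their total is at most $\pi(k+N)/2$. Thus $N\ge k(\frac13-4\delta)$. Eqs. 15 and 16 now give

$$\log|F|\ge N\log3-32\delta k+\log(1-2\delta)\ge k(\tfrac13-38\delta)>0.$$

This contradicts Eq. 14 and proves Eq. 17.

Iterating Eq. 17, we obtain

$$T_2\le10m^4\prod_{k=2}^m(1+1200/k)\le m^{1208}.$$

Take $\nu=1208$. Since $\kappa>m^\nu$, we have $\sigma_j=s_j$ for $j\ge2$, and the first assertion follows.

*Step 5: the rate.* It remains to show that $1-R\le(m+1)\mu\sum_js_j$. We may assume $\mu\sum_js_j<1$. Put $u_j=\mu s_j$ and $\Pi=\prod_j(1-u_j)$, so that $u_j\le1-\Pi\le\sum_ku_k$. Logarithmic differentiation of Eq. 3 gives

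$$\frac{p_\mu'(1)}{p_\mu(1)}=\sum_j\frac1{1-a_j}+\frac1{1-\Pi}\Big(1-\sum_j\frac{a_ju_j}{1-a_j}\prod_{k\ne j}(1-u_k)\Big)\ge\frac1{1-\Pi}.$$

The left side equals $\sum_k(1-z_k)^{-1}$, summed over the zeros of $p_\mu$. It is therefore at most $(m+1)/(1-R)$. ∎

We have not optimized $\nu$. It cannot be smaller than $2$, since the Chebyshev steps with no memory [15] have $s_2L$ of order $m^2$ for large $\kappa$.

### 3.3 The adaptive step size

We return to general SFPs and to Eqs. 1, 2 as stated, with half-space projections. In a stationary state with an inactive projection we have $\hat d=-d$. The points $\omega$ and $y$ then form a two-cycle of lengthened gradient steps, which cannot be seen from $\{\omega_i\}$ alone. The next theorem determines when such cancellation can occur. Its stationary case is related to the fixed-point theory of products of over-relaxed cutters [16].

**Theorem 3.6.** *In Eqs. 1, 2, let $a_i=a\in[0,1)$, $b_i=b\in[0,1)$, $\rho_i=\rho\in(0,4)$, and $\theta_i\in(0,1)$ with $\theta_i\to0$.*

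*(i) If $\rho<2(2-a-b)$ and $\{\omega_i\}$ converges in norm, then its limit belongs to $\Omega$.*

*(ii) If $\rho>2(2-a-b)$, there are a consistent SFP in $\mathbb R$ and a nonempty open set of initial states $(\omega_0,d_0,\hat d_0)$ from which $\{\omega_i\}$ converges to a point outside $\Omega$.*

*Proof.* (i) Let $\omega_i\to\bar\omega$, fix $\omega^\star\in\Omega$, and put $e=\bar\omega-\omega^\star$. The subgradients $\xi_i,\vartheta_i$ are bounded, since $c$ and $q$ are locally Lipschitz. From $\omega_{i+1}\in C_i$ we get $c(\bar\omega)\le0$. Suppose that $q(\mathcal A\bar\omega)>0$.

Write $u_i=\tau_i\nabla f_i(\omega_i)$, $v_i=\varphi_i\nabla f_i(y_i)$ and $w_i=y_i+\hat d_{i+1}-\omega_{i+1}$. The projection inequality gives $\langle\nabla f_i(x),x-\omega^\star\rangle\ge2f_i(x)$, as in [6]. Hence

$$\|u_i\|^2\le\tfrac\rho2\langle u_i,\omega_i-\omega^\star\rangle,\qquad\|v_i\|^2\le\tfrac\rho2\langle v_i,y_i-\omega^\star\rangle.\tag{18}$$

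It follows in turn that $u_i,d_i,y_i,v_i,\hat d_i,w_i$ are bounded. For large $i$, the numbers $f_i(\omega_i)\ge\frac12q(\mathcal A\omega_i)^2/\|\vartheta_i\|^2$ are bounded away from zero, and $\nabla f_i(\omega_i)$ is bounded. Since $\langle u_i,\omega_i-\omega^\star\rangle\ge2\tau_if_i(\omega_i)$, we obtain

$$\liminf_i\langle u_i,e\rangle>0.\tag{19}$$

Let $\mathsf M$ denote the average over the first $n$ indices. Summing Eq. 1 gives

$$\mathsf M\Big[\frac{u_i}{1-a}+\frac{v_i}{1-b}+w_i\Big]\to0\qquad(n\to\infty).\tag{20}$$

*Case $c(\bar\omega)=0$.* Put $n_i=\xi_i/\|\xi_i\|$, with $n_i=0$ if $\xi_i=0$, and put $n_i'=\mathcal A^*\vartheta_i/\|\vartheta_i\|$. Since $\mathcal A\omega^\star\in Q_i$, we have $\liminf\langle n_i',e\rangle>0$.

When $\xi_i\neq0$, we also have $\langle n_i,\omega_i-\omega^\star\rangle\ge c(\omega_i)/\|\xi_i\|$. Either $c\ge0$ everywhere, or a point with $c<0$ keeps $\|\xi_i\|$ eventually bounded away from zero. In both cases $\langle n_i,e\rangle\ge-o(1)$.

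Now $w_i=\|w_i\|n_i$. Also $v_i=t_in_i+t_i'n_i'$ with $t_i,t_i'\ge0$ and $t_i\le\|v_i\|+t_i'\|\mathcal A\|$. Therefore $\langle w_i,e\rangle\ge-o(1)$ and $\langle v_i,e\rangle\ge-o(1)$. Together with Eq. 19, this contradicts Eq. 20.

*Case $c(\bar\omega)<0$.* Eventually $\omega_{i+1}$ is interior to $C_i$, so $w_i=0$ and $\hat d_i=-d_i+o(1)$. Thus

$$u_i=ad_i-d_{i+1},\qquad v_i=d_{i+1}-bd_i+o(1),\qquad y_i-\omega^\star=e+d_{i+1}+o(1).$$

Let $S=\mathsf M\|d_i\|^2$ and $E=\mathsf M\|d_{i+1}-d_i\|^2$. Up to $o(1)$,

$$\mathsf M\|u_i\|^2=(1-a)^2S+aE,\quad\mathsf M\|v_i\|^2=(1-b)^2S+bE,\quad\mathsf M\langle v_i,d_{i+1}\rangle=(1-b)S+\tfrac b2E.$$

Divide the two inequalities in Eq. 18 by $1-a$ and $1-b$, add them, and average. The terms containing $e$ vanish by Eq. 20, leaving

$$\Big(2-a-b-\frac\rho2\Big)S+\Big(\frac a{1-a}+\frac{b(1-\rho/4)}{1-b}\Big)E\le o(1).$$

So $S\to0$ and $\mathsf M\|u_i\|^2\to0$, contradicting Eq. 19.

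(ii) For $D>0$, put

$$N=\frac{2(1-a)}\rho D,\qquad B=D-\frac{2(1-b)}\rho D,\qquad\epsilon=\frac{B-N}2.$$

The hypothesis gives $0<N<B<D$. Take $\mathcal A=1$ and $c(x)=x-B$. Let $q(x)=\exp(-x/N)$ for $x\le\epsilon$, continued by its tangent line for $x>\epsilon$. Then $\Omega=[N+\epsilon,B]$ is nonempty and does not contain $0$.

Consider states within a small fixed multiple of $D$ of $(0,D,-D)$. For these, $Q_i=[\omega_i+N,\infty)$, $\omega_i\in C$ and $y_i\in Q_i\setminus C$. Provided that $D$ is large, the final projection is inactive and

$$\begin{aligned}d_{i+1}&=ad_i+\tfrac\rho2N+O(\theta_i/D),\\\hat d_{i+1}&=b\hat d_i-\tfrac\rho2(\omega_i+d_{i+1}-B)+O(\theta_i/D),\\\omega_{i+1}&=\omega_i+d_{i+1}+\hat d_{i+1}.\end{aligned}$$

The affine part fixes $(0,D,-D)$. Its eigenvalues are $a$ and the zeros of $z^2-(1+b-\rho/2)z+b$. They lie in $|z|<1$, because $0<\rho/2<2(1+b)$. The affine part is thus a contraction in a norm independent of $D$.

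For large $D$, a ball about the fixed point with radius proportional to $D$ is invariant under the full iteration, whatever the values $\theta_i\in(0,1)$. Since $\theta_i\to0$, every orbit in this ball converges to $(0,D,-D)$. ∎

Part (i) identifies limits but does not assert that they exist. Part (ii) does not conflict with the theorem of [6], where the coefficients tend to zero.

## 4 Numerical examples

The values below are evaluations of the formulas in Section 3; no simulation is involved.

### 4.1 Constant steps

For $r=0.8$ we have $X=5$, $\alpha_*\approx0.80344$ and $\kappa=K(r)\approx237.5$. Eq. 10 gives $a\approx0.643$, $b=0$, $\tau L\approx9.18$ and $\varphi L\approx1.02$. The table compares worst-case rates per two gradient evaluations at this $\kappa$.

| Method | Rate |
|---|---|
| Two directions with identical parameters, best tuning | 0.983 |
| $a=0.8$, $b=0.9$, any constant steps | at least $(ab)^{1/3}\approx0.896$ |
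| Best tuning with $a,b\ge0$ | 0.800 |
| Two heavy-ball steps, unconstrained [8] | 0.771 |

### 4.2 Adaptive steps

The signal experiment in [6] uses $\rho=1.1$ and the prefactors $0.8$ and $0.9$ in the two memory coefficients. If these prefactors are kept as constant coefficients, the threshold of Theorem 3.6 is $0.6$, so $\rho$ lies above it. In the example from part (ii), the solution set is then $[13D/22,\,9D/11]$, while $\omega_i\to0$. A stopping rule based on $|\omega_{i+1}-\omega_i|$ would accept this false limit.

## 5 Conclusion

We have determined what the second direction of Eq. 1 is worth under constant parameters on affine problems. With nonnegative coefficients, the best choice for every condition number is to remove one memory. A negative coefficient recovers part of the asymptotic gap to the heavy-ball method, but not all of it. With more directions and coefficients in $[0,1)$, still only one can carry an effective step that grows with the condition number. For adaptive steps with constant coefficients, false limits are excluded below $\rho=2(2-a-b)$ and can occur above it. The best exponent in Theorem 3.5 and the optimal rates for non-affine sets remain open.
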